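\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{tikz}

\def\gstp{\textup{\textsc{GSTP}}\xspace}
\def\cgsp{\textup{\textsc{CGSP}}\xspace}
\def\bgsp{\textup{\textsc{BGSP}}\xspace}
\def\pgsp{\textup{\textsc{PGSP}}\xspace}
\def\mocgsp{\textup{\textsc{MOCGSP}}\xspace}
\def\mobgsp{\textup{\textsc{MOBGSP}}\xspace}
\def\mopgsp{\textup{\textsc{MOPGSP}}\xspace}

\begin{document}
\title{Optimally Sorting Two-Colored Generalized Sliding-Tile Puzzles: A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Hardness Proof for Colored Sliding-Tile Puzzles}
\institute{}
\maketitle

\begin{abstract}
Gozon and Yu proved that it is NP-complete to decide whether a two-colored generalized sliding-tile puzzle with a single escort can be sorted within a given number of steps. We give a short proof of their theorem, for the same square boards and sorted goals. The reduction is from Hamiltonian path. Each vertex becomes one group of tiles whose heights list its distances to all vertices, capped at two, and correctness follows by counting. The construction extends to more colors, escorts, and dimensions. It also shows hardness of the partially-colored puzzle with a sorted goal in which the uniquely colored tiles fill half of the board.

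\keywords{Sliding-Tile Puzzles \and Multi-Robot Path Planning}
\end{abstract}

\section{Introduction}
In a sliding-tile puzzle, square tiles packed on a board are rearranged with the help of empty cells, called \emph{escorts}. When tiles are labeled and move one at a time, finding a shortest solution is NP-hard \cite{RW}, a fact for which Demaine and Rudoy later found a simple proof \cite{DR}. Robots in a warehouse or garage can also move in parallel. The \emph{generalized sliding-tile puzzle} (\gstp) of Gozon and Yu \cite{GY1} models this by letting a straight train of tiles advance into an escort in one step.

In the \emph{colored} version (\cgsp) \cite{GY2}, tiles of equal color are interchangeable. Its two principal cases are the \emph{binary} puzzle (\bgsp), with black and white tiles, and the \emph{partially-colored} puzzle (\pgsp), in which every color but one is used exactly once. The model has since been applied to movable seats in modular buses \cite{Wang}. Two-colored motion planning is also hard on trees \cite{Geft}, but those reductions use many empty vertices and a specially shaped graph.

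The main hardness theorem of Gozon and Yu \cite[Theorem 1]{GY2} states that deciding whether a \bgsp instance can be solved within a given makespan is NP-complete, even with a single escort. Their proof, the only one we know of, passes through an auxiliary \emph{sand castle game} and encodes 3SAT with eight layers and four kinds of columns. Much of the work goes into excluding unintended interactions between the layers.

Our contribution is a proof of this theorem with one kind of gadget. For each vertex of a graph we place a \emph{shelf} of white tiles, one per column, inside the black half of the board. A shelf can be removed only when it is level, and it is leveled by lowering columns. Since all shelves occupy the same columns, the cost of leveling one after another reflects the distance between their vertices. All shelves can therefore be removed in time exactly when the graph has a Hamiltonian path. A single chain of inequalities replaces the analysis of the layers. Small changes handle more colors, escorts, and dimensions. They also handle \pgsp with a sorted goal, for which \cite{GY2} treats arbitrary and corner goals instead.

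Several ingredients come from earlier work. From \cite{GY2} we take the budget of four steps per misplaced white tile, the four-jump turn, and the use of a solid white block to lower columns. The observation that white tiles placed one per column must line up before they can leave is also made there, for the clause layer. We reprove everything we use from that paper. Giving each vertex a row, and paying in column moves to pass between vertices, parallels the Rubik's Square reduction of Demaine, Eisenstat, and Rudoy \cite{DER}. Representing a point by its list of distances is Fr\'echet's embedding \cite{Fr}, and the distances $1$ and $2$ are those of the textbook reduction to the traveling salesman problem \cite{GJ}.

\textbf{Note}: this paper concerns hardness only. The asymptotic makespan bounds of \cite{GY2} are separate results that we do not revisit.

\section{Preliminaries}
\subsection{Colored Generalized Sliding-Tile Puzzles}
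A \emph{configuration} specifies, for every cell of a rectangular grid, either the color of the tile in it or that it is an escort. In one \emph{step}, each tile stays or moves to an adjacent cell, subject to three rules:
\begin{itemize}
\item[\textbullet] no two tiles end in the same cell,
\item[\textbullet] no two tiles exchange cells, and
\item[\textbullet] no tile enters a cell whose occupant leaves in a perpendicular direction (the \emph{corner-following constraint}).
\end{itemize}
An instance consists of an initial configuration and a \emph{sorted} goal configuration, in which the colors form consecutive blocks. The makespan-optimal decision problems are as follows.

\medskip
\noindent\mocgsp/\mobgsp/\mopgsp\\
INSTANCE: A puzzle of type \cgsp/\bgsp/\pgsp and an integer $K\ge 1$.\\
QUESTION: Can the goal be reached in at most $K$ steps?
\medskip

A \emph{solution} is a sequence of exactly $K$ steps that ends in the goal, with idle steps allowed.

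\begin{remark}\label{r:jump}
A tile can enter an occupied cell only if the occupant moves in the same direction. Hence the moving tiles form disjoint straight trains, each headed into a different escort. Equivalently, each escort stays or \emph{jumps} to another cell of its row or column, and the tiles on the traversed segment shift by one cell in the opposite direction. Simultaneous jumps use disjoint segments.
\end{remark}

\subsection{The Hamiltonian Path Problem}
Deciding whether an undirected graph $\Gamma$ has a Hamiltonian path is NP-complete \cite[problem GT39]{GJ}. We may assume that each vertex is non-adjacent to at least two other vertices. To arrange this without changing the answer, add a path $a,b,c,d$ of new vertices and join $a$ to all old ones.

Let the vertices be $1,\dots,n$. Put $\delta(u,u)=0$, and for $u\ne v$ put $\delta(u,v)=1$ if $uv$ is an edge and $\delta(u,v)=2$ otherwise. By our assumption, $n\ge3$ and
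\begin{equation}\label{e:sum}
\sum_{j=1}^n\delta(u,j)\ge n+1\qquad\text{for every }u.
\end{equation}

\section{Hardness of \mocgsp/\mobgsp/\mopgsp}
\subsection{Constructing Single-Escort \mobgsp from Hamiltonian Path}
Given $\Gamma$, set
\[
L=n^4,\quad H=(n+1)L+1,\quad w=nH+n^2,\quad K=4w,\quad m=4K(n+1).
\]
The board is $m\times m$. Cell $(x,y)$ lies in column $x\in\{1-m/2,\dots,m/2\}$ and row $y\in\{1,\dots,m\}$, with rows numbered upward. In the goal, the escort is in the top left corner, the rest of the \emph{left half} $x\le0$ is white, and the \emph{right half} $x\ge1$ is black. The initial configuration differs from the goal only in the following groups of tiles (Fig.~\ref{f:board}):
\begin{itemize}
\item[\textbullet] the \emph{base}: white tiles at $(x,y)$ for $1\le x\le n$ and $1\le y\le H$;
\item[\textbullet] for each vertex $u$, \emph{shelf} $u$: a white tile $\tau(u,j)$ at $\bigl(j,\;4Ku+L\delta(u,j)\bigr)$ for each $j=1,\dots,n$;
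\item[\textbullet] the \emph{supply}: black tiles in the top $w$ cells of column $0$.
\end{itemize}
Thus $w$ white tiles start on the right and $w$ black tiles start on the left. The construction takes polynomial time.

Tiles of different groups start more than $2K$ rows apart, and a tile moves at most $K$ rows in $K$ steps. So each group stays in its own \emph{band} of rows, and the bands are disjoint. The band of the base is lowest and that of the supply is highest.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.22]
\fill[black!70] (0,0) rectangle (10,20);
\fill[white] (0,0) rectangle (3,3);
\foreach \x/\y in {0/4,1/5,2/6,0/9,1/8,2/9,0/14,1/13,2/12}
  {\fill[white] (\x,\y) rectangle +(1,1);}
\fill[black!70] (-1,16) rectangle (0,20);
\draw (-10,0) rectangle (10,20);
\draw (0,0) -- (0,20);
\draw (-9.5,19.5) circle (0.35);
\node[left] at (-1,1.5) {\small base};
\node[left] at (-1,5.5) {\small shelf 1};
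\node[left] at (-1,9.2) {\small shelf 2};
\node[left] at (-1,13.5) {\small shelf 3};
\node[left] at (-1,18) {\small supply};
\end{tikzpicture}
\caption{Schematic initial configuration, with the escort shown as a circle. The shelves drawn are those of the path $1,2,3$, without the added vertices. Lowering the three columns by cumulative amounts $L(0,1,2)$, $L(2,1,2)$, and $L(4,3,2)$ levels the shelves in turn.}
\label{f:board}
\end{figure}

\subsection{Properties of the Constructed \mobgsp Instance}
Call a jump an \emph{ejection} if it carries a white tile from the right half to the left half. The tight budget fixes the form of every solution.

\begin{lemma}\label{l:form}
A solution has exactly $w$ ejections, one for each base or shelf tile. Each is followed by a \emph{lift}, an upward jump that ends in the band of the supply. No other jump moves a base or shelf tile that is still in the right half.
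\end{lemma}
\begin{proof}
Call a tile \emph{misplaced} if it is white and on the right, or black and on the left. Tiles change halves only when the escort does, and then exactly one tile crosses, in the opposite direction. Call a jump \emph{useful} if it carries a misplaced tile across.

Step $1$ is not useful, since $(1,m)$ is black. Two consecutive steps are not both useful, since the second would carry the same tile back. But $2w$ misplaced tiles must cross in $4w$ steps. Hence the useful steps are exactly the even ones. No other crossing occurs, as it would create a further misplaced tile.

The escort starts on the left. So for $i=1,\dots,w$, step $4i-3$ stays in the left half, step $4i-2$ ejects a base or shelf tile, and step $4i$ returns along the row of a supply tile, which contains no base or shelf tile. Step $4i-1$ must connect these two rows, so it is a lift. \qed
\end{proof}

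The forward direction is an explicit schedule.

\begin{lemma}\label{l:forward}
If $\Gamma$ has a Hamiltonian path, then the instance has a solution.
\end{lemma}
\begin{proof}
Suppose that the escort is in the leftmost column, the cells $(1,y),\dots,(x,y)$ are white, and $(0,r)$ holds a supply tile. A \emph{turn at $(x,y)$} consists of four jumps: vertically to row $y$, right to $(x,y)$, up to $(x,r)$, and back to the leftmost column. In terms of colors, the turn deletes the white tile at $(x,y)$, lowers the white tiles above it by one row, and makes $(0,r)$ white. Nothing else changes, except for the escort's place in its column. We use each supply row once, the top row last. It then suffices to delete all $w$ white tiles on the right by turns.

Let $u_1,\dots,u_n$ be a Hamiltonian path, and put
\[
c_i(j)=L\bigl(i-1+\delta(u_i,j)\bigr).
\]
Since $u_iu_{i+1}$ is an edge, $\delta(u_i,j)\le1+\delta(u_{i+1},j)$ for every $j$. Therefore
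\[
0\le c_1(j)\le\dots\le c_n(j)\le(n+1)L<H.
\]
For $i=1,\dots,n$, do the following.
\begin{enumerate}
\item For each $j$, make turns at $(j,1)$ until column $j$ has lost $c_i(j)$ base tiles in total. This is possible because the bottom row of the base stays white.
\item The tile $\tau(u_i,j)$ has now dropped $c_i(j)+s$ rows, where $s$ is the number of lower shelves already deleted. Its row is $4Ku_i-(i-1)L-s$, which does not depend on $j$. Delete shelf $u_i$ by turns in this row, in columns $n,n-1,\dots,1$.
\end{enumerate}
Finally, delete the rest of the base by turns in row $1$, emptying the columns in the order $n,n-1,\dots,1$. \qed
\end{proof}

For the reverse direction, we count lifts.

\begin{lemma}\label{l:reverse}
If the instance has a solution, then $\Gamma$ has a Hamiltonian path.
\end{lemma}
\begin{proof}
Say that a shelf \emph{opens} at the first ejection of one of its tiles. By Lemma~\ref{l:form} and the disjointness of the bands, a shelf tile on the right changes column only in ejections of tiles of its own shelf. So $\tau(u,j)$ stays in column $j$ until shelf $u$ opens. It needs $j$ such ejections to leave, so it is at the earliest the $j$th tile of its shelf to be ejected. As this holds for every $j$, it is exactly the $j$th, and it moves in each of the first $j$ ejections. In particular, the first ejection moves the whole shelf. Thus \emph{a shelf lies in a single row when it opens}.

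Let $f(u,j)\ge0$ be the number of lifts that lower $\tau(u,j)$ before shelf $u$ opens. Only lifts change its row, so
\begin{equation}\label{e:level}
f(u,j)=f(u,u)+L\delta(u,j).
\end{equation}
Suppose that shelf $u$ opens before shelf $v$. Until it does, $\tau(u,v)$ and $\tau(v,v)$ both lie in column $v$. All but $n^2$ of the lifts start in the band of the base, and such a lift lowers every shelf tile in its column. Hence
\begin{equation}\label{e:step}
f(v,v)\ \ge\ f(u,v)-n^2\ =\ f(u,u)+L\delta(u,v)-n^2.
\end{equation}

Let the shelves open in the order $u_1,\dots,u_n$, and write $z=u_n$. If this order is not a Hamiltonian path, then $\sum_{i<n}\delta(u_i,u_{i+1})\ge n$, and summing \eqref{e:step} gives $f(z,z)\ge nL-(n-1)n^2$. By \eqref{e:level}, \eqref{e:sum}, and $L=n^4$,
\begin{align*}
\sum_{j=1}^n f(z,j)&\ \ge\ n^2L-(n-1)n^3+(n+1)L\\
&\ =\ (n^2+n)L+n^3\ >\ (n^2+n)L+n+n^2\ =\ w.
\end{align*}
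But there are only $w$ lifts. Each contributes at most one to this sum, because the tiles of shelf $z$ lie in distinct columns until it opens. So the order is a Hamiltonian path. \qed
\end{proof}

\subsection{Concluding Hardness}
Lemmas~\ref{l:forward} and~\ref{l:reverse} give NP-hardness. For membership in NP we use a standard bound \cite{KMS}: if one placement of labeled pebbles on an $N$-vertex graph can be reached from another by moving one pebble at a time to an adjacent empty vertex, then $O(N^3)$ moves suffice. Every step of the puzzle splits into such moves, and every such move is a legal step. So a shortest sequence of steps reaching the goal has polynomial length and serves as a certificate. This holds for any number of colors, escorts, and dimensions. We have proved:

\begin{theorem}[Gozon and Yu \cite{GY2}]\label{t:main}
Single-escort \mobgsp is NP-complete. This holds on square boards whose goal has one half black and the other half white, apart from the escort in a corner.
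\end{theorem}

The remaining statements are extensions, not needed for Theorem~\ref{t:main}.

\begin{corollary}
Single-escort \mocgsp is NP-complete. For fixed $k\ge2$ and fixed positive rationals $\alpha_1,\dots,\alpha_k$ with sum $1$, this holds on $m\times m$ boards on which color $i$ occupies a fraction $\alpha_i+O(1/m)$ of the cells.
\end{corollary}
\begin{proof}
The reduction works when the columns are any $m$ consecutive integers that include $-1,\dots,n$. Columns beyond $n$ may be filled with further colors, in sorted order: the schedule of Lemma~\ref{l:forward} never touches them, and Lemma~\ref{l:reverse} applies after recoloring them black. Since $n=o(m)$, each color $i$ can be given $\alpha_im+O(1)$ columns. \qed
\end{proof}

Additional escorts can be kept busy with misplaced tiles of their own, as in \cite{GY2}, and the count in Lemma~\ref{l:form} leaves no time to exploit additional dimensions. The Appendix gives the full proof of the following.

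\begin{theorem}\label{t:multi}
For fixed $p\ge1$ and $d\ge2$, $p$-escort \mobgsp is NP-complete on $d$-dimensional grids with equal sides, for goals in which the black tiles fill one half and the white tiles and escorts fill the other. The reduction takes time polynomial in $n$ and $p$, so $p$ may also grow polynomially with $n$.
\end{theorem}

Finally, the supply rows can be allotted to the turns so that the destination of each black tile does not depend on the Hamiltonian path. The black tiles may then be given distinct colors. Again the full proof is in the Appendix.

\begin{theorem}\label{t:partial}
For $p$ and $d$ as in Theorem~\ref{t:multi}, $p$-escort \mopgsp is NP-complete, even for sorted goals in which the uniquely colored tiles fill one half of the grid in lexicographic order.
\end{theorem}

\section{Conclusion and Discussions}
The hardness of single-escort \mobgsp rests on two facts: a shelf must be level before it can leave, and lowering a column from the base affects all shelves alike. Together they turn the order of removal into a traveling salesman path.

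Our schedule permutes the white tiles in a way that depends on the path. It therefore does not settle the question raised in \cite{GY2} of whether the fully labeled puzzle is hard with a single escort. Nor does it give a constant-factor gap in the makespan, so it leaves open how well the optimum can be approximated.

\section*{Appendix}
\begin{proof}[of Theorem~\ref{t:multi}]
On top of the board, add $p-1$ strips of $2w$ rows each, and widen both halves equally to keep the board square. Take this board as one two-dimensional slice of the $d$-dimensional grid. In the goal, new cells are white for $x\le0$ and black for $x\ge1$, with the following exception: the original escort starts and ends at the left end of row $m$, and each strip has an escort that starts and ends in its top left corner. Initially, each strip has white tiles in column $1$ of its lower $w$ rows and black tiles in column $0$ of its upper $w$ rows. Its other cells are as in the goal. Bands are defined by the coordinate $y$ alone, and we extend the band of the supply upward to include the strips.

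If $\Gamma$ has a Hamiltonian path, the original escort follows Lemma~\ref{l:forward}. Each other escort makes $w$ turns at the bottom cell of column $1$ of its strip, using the strip's upper rows as supply rows, the top one last. The escorts work in disjoint sets of rows, so this is a solution.

Conversely, consider a solution. Now $2pw$ misplaced tiles must cross. As in Lemma~\ref{l:form}, no escort makes a useful jump in step $1$ or in two consecutive steps. Hence every escort makes useful jumps in exactly the even steps, and there are no other crossings. So each escort stays in the left half in step $4i-3$, ejects a misplaced white tile in step $4i-2$, and returns within the top band in step $4i$.

If the ejected tile comes from a strip, then steps $4i-2$ and $4i-1$ of this escort also lie in the top band and move no base or shelf tile. Otherwise step $4i-1$ must increase $y$, so it is a lift parallel to the $y$-axis. Thus base and shelf tiles on the right move only parallel to the $x$- and $y$-axes and stay in the slice, and Lemma~\ref{l:form} holds once ejections of strip tiles are disregarded. Simultaneous jumps have disjoint segments, so we may perform them one after another in any order. The proof of Lemma~\ref{l:reverse} now applies unchanged. \qed
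\end{proof}

\begin{proof}[of Theorem~\ref{t:partial}]
The schedule of Lemma~\ref{l:forward} makes $H+n$ turns in each column $1,\dots,n$. Its last turn is at $(1,1)$ and uses row $m$; set this turn aside. Split the other supply rows, from the bottom up, into intervals $I_1,\dots,I_n$, where $|I_1|=H+n-1$ and the others have size $H+n$. Let the turns in column $x$ use the rows of $I_x$ in increasing order. The first two jumps of a turn move only white tiles, so these turns move black tiles only within
\[
Z_x=\{(x,y):y\le\max I_x\}\ \cup\ \{(x',y):0\le x'\le x,\ y\in I_x\}.
\]
The sets $Z_1,\dots,Z_n$ are pairwise disjoint.

The effect of the $t$th turn in column $x$ on the black tiles in rows $I_x$ depends only on $x$ and $t$. It passes one of them down into the part of column $x$ below $I_x$. There the black tiles keep their vertical order, and they eventually fill every cell other than $(1,1)$. This determines the position of every black tile before the last turn, and hence after it. The turns in the strips, if any, are fixed in advance. We obtain a bijection from the black tiles to the cells of the right half. The description computes it in polynomial time, whether or not $\Gamma$ has a Hamiltonian path.

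Give each black tile its own color, namely the lexicographic rank of its assigned cell, and leave the white tiles indistinguishable. If $\Gamma$ has a Hamiltonian path, the schedule reaches the sorted goal in $K$ steps. Conversely, forgetting the new colors turns any solution into a solution of the \mobgsp instance, so $\Gamma$ has a Hamiltonian path. \qed
\end{proof}
\end{document}
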